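\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\res}{\mathrm{Res}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\WG}{\mathrm{WeakGap}}

\title{Learning Strongly Monotone Variational Inequalities:\\ Optimal Rates with Logarithmic Dependence on Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
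\maketitle

\begin{abstract}
A strongly monotone variational inequality (VI) can be learned from $n$ samples at rate $1/n$, but the correct dependence of this rate on the condition number $\kappa$ has been unclear. Stability arguments lose a polynomial in $\kappa$, and the best stochastic approximation bounds lose a squared logarithm. We show that one logarithm is both sufficient and necessary. If the sampled operators are strongly monotone with variance $\sigma^2$ and their mean is Lipschitz, the dimension-free minimax squared residual is $\Theta(\sigma^2\log(2+\kappa)/n)$. The potential gap of a game obeys the same law, and its dependence on the number of players is also logarithmic. As a consequence, the sample complexity of finding an $\eps$-stationary point of a smooth mean of convex functions is $\Theta(\sigma^2\eps^{-2}\log(LD/\eps))$, which closes a gap left by Foster et al.\ (2019).
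\end{abstract}

\section{Introduction}

Given a closed convex set $\cZ\subseteq\R^d$ and an operator $F\colon\cZ\to\R^d$, a \emph{variational inequality} asks for a point $z^\star\in\cZ$ with
\begin{equation}\tag{VI}
\ip{F(z^\star)}{z-z^\star}\ge0\qquad\text{for all }z\in\cZ.
\end{equation}
Convex minimization is the case $F=\nabla f$. Nash equilibria of a $k$-player game with costs $f_1,\dots,f_k$ correspond to $F=(\nabla_{z_1}f_1,\dots,\nabla_{z_k}f_k)$. In the statistical version of the problem, $F$ is the mean of a random operator, and the learner receives $n$ independent copies of that operator.

Zhao, Chavdarova and Jordan~\cite{zhao} studied this problem for operators that are $\mu$-strongly monotone, $L$-Lipschitz and bounded by $K$ on a domain of diameter $D$. For games they bound the \emph{potential gap}, the total amount the players could save by deviating unilaterally. Their Theorem~4.1, applied to gradient descent on the empirical operator, gives an expected potential gap of order
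\begin{equation}\label{eq:old}
\frac{K}{\mu n}\Big(DL+K\sum_{i=1}^k\frac{L_i}{\mu_i}\Big),
\end{equation}
where $L_i/\mu_i$ is the condition number of player $i$. Their Theorem~4.2 is a high-probability version in which the bracket also appears squared. With $\kappa=L/\mu$, the bound \eqref{eq:old} can be as large as $k\kappa\cdot K^2/(\mu n)$. They leave open the correct dependence on the condition numbers and on $D$.

In this paper we give a different learning algorithm. Under the same assumptions, its expected potential gap is
\begin{equation}\label{eq:new}
O\Big(\frac{K^2}{\mu n}\,\log\big(2+\min\{k\log n,\ \kappa/\sqrt n\}\big)\Big).
\end{equation}
The diameter disappears, and the polynomial in $k$ and $\kappa$ becomes a logarithm. We also prove that no learner can avoid a logarithm. Our main theorem concerns the \emph{residual}, which equals $\norm{F(z)}$ in the absence of constraints and controls the usual gap measures. The minimax squared residual lies between constant multiples of $\sigma^2\log(2+\kappa^-)/n$ and $\sigma^2\log(2+\kappa^+)/n$, where $\sigma^2$ is the variance and $\kappa^\pm$ are given in Table~\ref{tab}.

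\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Smoothness model & $\kappa^-$ & $\kappa^+$ & The bounds match\\
\midrule
(P) the population operator is Lipschitz & $\kappa$ & $\kappa$ & for all $\kappa$\\
(S) each sample is Lipschitz & $\kappa/n$ & $\kappa/\sqrt n$ & if $\kappa\le\sqrt n$ or $\kappa\ge n^{1+\Omega(1)}$\\
(C) each sample is cocoercive, $\cZ=\R^d$ & $\kappa/n$ & $\kappa/n$ & for all $\kappa$\\
\bottomrule
\end{tabular}
\caption{Effective condition numbers in Theorems~\ref{thm:main} and~\ref{thm:lower}, for $n\gtrsim\log(2+\kappa^+)$. Model (S) is the setting of \cite{zhao}. Model (P) contains the convex setting of \cite{foster}.}
\label{tab}
\end{table}

The algorithm smooths each sampled operator and removes the smoothing slowly, while a recursive estimator tracks the smoothed mean. The errors made at different smoothing levels form a telescoping sum, so their total is no larger than the worst case for a single level. The lower bound comes from a consistent linear system whose samples reveal random coordinates of the solution.

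\paragraph{Related works.}
Stability-based analysis was developed in \cite{bousquet}, sharpened in \cite{feldman,klochkov}, and carried to saddle points and VIs in \cite{zhang,zhao}. It also controls the generalization error of gradients \cite{lei}, with the sharpest tail bounds due to Nguyen-Cung and Nguyen~\cite{nguyencung}. These arguments give the empirical solution a squared residual of order $\sigma^2(1/n+\kappa^2/n^2)$. In particular they already cover the range $\kappa\le\sqrt n$ of model (S). Fact~\ref{fact:erm} shows that their second term cannot be removed. For two-player zero-sum games, a $1/n$ rate without smoothness is known \cite{yan}.

The closest earlier work on the residual is by Foster et al.~\cite{foster}. For convex samples with a smooth mean, they use recursive regularization \cite{allenzhu} to show that $O(\sigma^2\eps^{-2}\log^3(LD/\eps))$ samples suffice, and they show that $\Omega(\sigma^2\eps^{-2})$ are needed. Their stronger lower bound, with one logarithm, applies only to learners restricted to local oracle queries. Cubic logarithms also appear in the extensions to min-max problems \cite{chenluo} and to constrained VIs \cite{ji}. The best bound we know of has a squared logarithm. It is reported by Tyurin et al.~\cite[Table~75]{tyurin}, who also list an earlier squared-logarithm bound for samplewise monotone Lipschitz operators. These oracle results account for computation, and most do not need monotone samples. We count only samples, as in the learning models of \cite{foster,zhao}. Areces, Duchi and Sommers~\cite{areces1,areces2} study stationarity for nonsmooth problems in finite dimension. Letting $L\to\infty$ in our lower bound rules out a dimension-free rate for such problems; we claim no priority for that qualitative consequence.

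Our estimator is the SARAH recursion \cite{sarah}, which was analyzed for cocoercive VIs in \cite{beznosikov}. Lemma~\ref{lem:refresh} is essentially that analysis. Resolvents of sampled operators are also a standard tool \cite{bianchi}. The main new steps are the telescoping inequality in Lemma~\ref{lem:shrink} and the matching lower bound in Lemma~\ref{lem:hard}.

\section{Preliminaries}

Norms are Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change between occurrences. We write $\Pi$ for the projection onto $\cZ$ and $N(z)=\{\nu:\ip{\nu}{u-z}\le0\ \forall u\in\cZ\}$ for the normal cone at $z\in\cZ$. The statements in this section are standard; Appendix~\ref{app} contains their proofs.

\subsection{Variational inequalities and games}

An operator $P$ is \emph{$\alpha$-strongly monotone} if $\ip{P(z)-P(z')}{z-z'}\ge\alpha\norm{z-z'}^2$ for all $z,z'$. It is \emph{$\lambda$-cocoercive} if the same inner product is at least $\lambda\norm{P(z)-P(z')}^2$. A continuous strongly monotone operator on a nonempty closed convex set has exactly one VI solution \cite[Theorem~2.3.3]{facchinei}.

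\begin{fact}[Perturbation]\label{fact:perturb}
Let $z_P,z_Q$ solve the VIs of $P,Q$ on $\cZ$, and let $P$ be $\alpha$-strongly monotone. Then $\norm{z_P-z_Q}\le\norm{P(z_Q)-Q(z_Q)}/\alpha$.
\end{fact}

The residual and the gap function of a point $z\in\cZ$ are
\[
\res(z)=\min_{\nu\in N(z)}\norm{F(z)+\nu},\qquad \Gap(z)=\sup_{u\in\cZ}\ip{F(z)}{z-u}.
\]
In a \emph{$k$-player game}, $\cZ=\cZ_1\times\dots\times\cZ_k$ and the $i$th block of $F$ is $F_i=\nabla_{z_i}f_i$. Let $w^*(z)$ be the vector of best responses to $z$. The potential gap and its surrogate from \cite{zhao} are
\[
\Err(z)=\sum_{i=1}^k\big(f_i(z)-f_i(w_i^*(z),z_{-i})\big),\qquad \WG(z)=\ip{F(z)}{z-w^*(z)}.
\]

\begin{fact}\label{fact:gaps}
If $\cZ$ has diameter $D$, then $\Gap\le D\cdot\res$. In a game with $\mu$-strongly monotone $F$, we have $\Err\le\WG\le\res^2/\mu$.
\end{fact}

\subsection{Sampling and stability}

The learner knows $\cZ$ and a measurable map $\Xi(z,\zeta)$. It observes $n$ independent draws from an unknown distribution $\cD$. The population operator is $F(z)=\E_{\zeta\sim\cD}\,\Xi(z,\zeta)$, and $\widehat F$ denotes the average of $\Xi(\cdot,\zeta)$ over a batch of samples. Unless stated otherwise, we make the next two assumptions.

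\begin{assumption}[Monotone samples]\label{as:mono}
Each $\Xi(\cdot,\zeta)$ is continuous and $\mu$-strongly monotone on $\cZ$, and $\E\norm{\Xi(z,\zeta)-F(z)}^2\le\sigma^2$ for every $z\in\cZ$.
\end{assumption}

\begin{assumption}[Smoothness]
One of the following holds, and $\kappa^\pm$ are defined accordingly by Table~\ref{tab}.
\begin{itemize}
\item[(P)] $F$ is $L$-Lipschitz.
\item[(S)] Each $\Xi(\cdot,\zeta)$ is $L$-Lipschitz.
\item[(C)] $\cZ=\R^d$ and each $\Xi(\cdot,\zeta)$ is $(1/L)$-cocoercive.
\end{itemize}
\end{assumption}

Model (C) implies (S), which implies (P). Gradients of $L$-smooth convex functions on $\R^d$ are $(1/L)$-cocoercive. For games we add a boundedness assumption, under which we may take $\sigma=K$.

\begin{assumption}[Bounded samples]\label{as:bounded}
$\norm{\Xi(z,\zeta)}\le K$ for all $z\in\cZ$ and all $\zeta$.
\end{assumption}

We need one consequence of stability. It follows from the second-moment argument of \cite{feldman,lei,nguyencung}.

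\begin{lemma}[Stability]\label{lem:stab}
Assume (S), and fix $a\in\R^d$ and $r\ge0$. Let $\hat z$ solve the VI of $u\mapsto\widehat F(u)+r(u-a)$, where $\widehat F$ uses $m$ samples. Then
\[
\big(\E\norm{\widehat F(\hat z)-F(\hat z)}^2\big)^{1/2}\le\frac{\sigma}{\sqrt m}+\frac{4L\sigma}{(\mu+r)m}.
\]
\end{lemma}

\subsection{VI methods}

\paragraph{Smoothing.}
For $z\in\R^d$ and $\lambda>0$, let $J_\lambda(z,\zeta)\in\cZ$ solve the VI of $u\mapsto\Xi(u,\zeta)+(u-z)/\lambda$. The \emph{Yosida approximation} of the sample is $Y_\lambda(z,\zeta)=(z-J_\lambda(z,\zeta))/\lambda$. By definition, $g=Y_\lambda(z,\zeta)$ satisfies
\begin{equation}\label{eq:incl}
g\in\Xi(u,\zeta)+N(u)\qquad\text{at the point }u=z-\lambda g\in\cZ.
\end{equation}
We write $G_\lambda(z)=\E_\zeta Y_\lambda(z,\zeta)$.

\begin{lemma}\label{lem:yosida}
For $\lambda,\lambda'\in(0,1/\mu]$ and $z,z'\in\R^d$, the following hold.
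\begin{itemize}
\item[(Y1)] If $g=Y_\lambda(z,\zeta)$ and $g'=Y_{\lambda'}(z',\zeta)$, then $\ip{g'-g}{(z'-\lambda'g')-(z-\lambda g)}\ge0$. In particular, $Y_\lambda(\cdot,\zeta)$ is $\lambda$-cocoercive and $(1/\lambda)$-Lipschitz.
\item[(Y2)] $\E_\zeta\norm{Y_\lambda(z,\zeta)-G_\lambda(z)}^2\le\sigma^2$.
\item[(Y3)] $Y_\lambda(\cdot,\zeta)$ is $(\mu/2)$-strongly monotone and vanishes at the VI solution $z_\zeta$ of $\Xi(\cdot,\zeta)$.
\end{itemize}
In model (C), these properties also hold for $\lambda,\lambda'\in[1/L,1/\mu]$ with $Y_\lambda$ replaced by the \emph{shifted family} $\widetilde Y_\lambda=Y_{\lambda-1/L}$, where $Y_0=\Xi$, and with $G_\lambda$ replaced by the mean of $\widetilde Y_\lambda$.
\end{lemma}

\paragraph{Recursive estimation.}
Fix $z_0$, an initial estimate $v_0$, smoothing levels $\lambda_t$ and step sizes $\eta_t$. For $t=1,\dots,m$, draw a fresh sample $\zeta_t$ and set
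\begin{equation}\label{eq:rec}
z_t=z_{t-1}-\eta_tv_{t-1},\qquad
\Delta_t=Y_{\lambda_t}(z_t,\zeta_t)-Y_{\lambda_{t-1}}(z_{t-1},\zeta_t),\qquad
v_t=v_{t-1}+\Delta_t.
\end{equation}
If $v_0$ is square integrable, then so are all these variables, by (Y1), (Y2) and induction. Both $z_{t-1}$ and $z_t$ are determined before $\zeta_t$ is drawn. Hence
\[
M=(v_m-v_0)-\big(G_{\lambda_m}(z_m)-G_{\lambda_0}(z_0)\big)
\]
is the sum of the martingale differences $\Delta_t-\E[\Delta_t\mid\text{past}]$, and $\E\norm M^2\le\sum_t\E\norm{\Delta_t}^2$. Solving for $G_{\lambda_m}(z_m)$ gives
\begin{equation}\label{eq:track}
\E\norm{G_{\lambda_m}(z_m)}^2\le3\,\E\norm{G_{\lambda_0}(z_0)-v_0}^2+3\,\E\Big[\norm{v_m}^2+\sum_{t=1}^m\norm{\Delta_t}^2\Big].
\end{equation}

\section{Fast Residual Bounds for General Domains}

A method that passes through $\ell\approx\log\kappa$ scales ordinarily pays for $\ell$ at least twice. Each scale receives only $n/\ell$ samples, and the errors of the $\ell$ scales add up. The next lemma removes the second loss. Reducing the smoothing costs only as much as it increases the second moment of the smoothed samples, and these increases telescope.

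\begin{lemma}[Shrinking]\label{lem:shrink}
Let $0<\lambda'\le\lambda\le1/\mu$, and let $m\ge7\log(\lambda/\lambda')$ be a positive integer. Run \eqref{eq:rec} with $v_0=0$ and $\eta_t=\lambda_t=\lambda(\lambda'/\lambda)^{t/m}$. Then
\[
\E\norm{G_{\lambda'}(z_m)}^2\le6\norm{G_\lambda(z_0)}^2+\frac{7\sigma^2\log(\lambda/\lambda')}{m}.
\]
\end{lemma}

\begin{proof}
Let $\beta=(\lambda/\lambda')^{1/m}-1$, so that $\lambda_{t-1}=(1+\beta)\lambda_t$. Since $e^x-1\le7x/6$ on $[0,1/7]$,
\[
\beta\le\frac{7\log(\lambda/\lambda')}{6m}\le\frac16.
\]
Fix $t$, and put $g=Y_{\lambda_{t-1}}(z_{t-1},\zeta_t)$ and $g'=Y_{\lambda_t}(z_t,\zeta_t)=g+\Delta_t$. Then
\[
(z_t-\lambda_tg')-(z_{t-1}-\lambda_{t-1}g)=-\lambda_t(v_{t-1}+\Delta_t-\beta g).
\]
Property (Y1) therefore gives
\[
\ip{\Delta_t}{v_{t-1}}+\norm{\Delta_t}^2\le\beta\ip{\Delta_t}{g}\le\frac\beta2\big(\norm{g'}^2-\norm g^2\big).
\]
Because $v_t=v_{t-1}+\Delta_t$, this can be rewritten as
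\begin{equation}\label{eq:telescope}
\norm{v_t}^2+\norm{\Delta_t}^2\le\norm{v_{t-1}}^2+\beta\big(\norm{g'}^2-\norm g^2\big).
\end{equation}
Let $\phi_t=\E\norm{Y_{\lambda_t}(z_t,\zeta)}^2$, where $\zeta\sim\cD$ is independent of the run. The sample $\zeta_t$ is independent of $(z_{t-1},z_t)$, so $\E\norm{g'}^2=\phi_t$ and $\E\norm g^2=\phi_{t-1}$. Write $\Gamma=\E\norm{G_{\lambda'}(z_m)}^2$, which is finite. Summing \eqref{eq:telescope} and applying (Y2), we obtain
\[
\E\Big[\norm{v_m}^2+\sum_{t=1}^m\norm{\Delta_t}^2\Big]\le\beta(\phi_m-\phi_0)\le\beta(\sigma^2+\Gamma).
\]
By \eqref{eq:track}, $\Gamma\le3\norm{G_\lambda(z_0)}^2+3\beta(\sigma^2+\Gamma)$. Since $3\beta\le1/2$, it follows that $\Gamma\le6\norm{G_\lambda(z_0)}^2+6\beta\sigma^2$.
\end{proof}

When the smoothing is heavy, strong monotonicity also lets us erase earlier errors cheaply.

\begin{lemma}[Refreshing]\label{lem:refresh}
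Let $\lambda\le1/\mu$, and let $b\ge1/(\mu\lambda)$ be an integer. Let $v_0$ be the average of $Y_\lambda(z_0,\zeta)$ over $b$ fresh samples. Run \eqref{eq:rec} for $m=1000b$ steps with $\lambda_t=\lambda$ and $\eta_t=\lambda/101$. Then
\[
\E\norm{G_\lambda(z_m)}^2\le0.06\norm{G_\lambda(z_0)}^2+4\sigma^2/b.
\]
\end{lemma}

\begin{proof}
The quantity $-\ip{\Delta_t}{v_{t-1}}$ is at least $101\norm{\Delta_t}^2$ by (Y1), and at least $(\mu\lambda/202)\norm{v_{t-1}}^2$ by (Y3). Using each bound once,
\[
\norm{v_t}^2\le(1-\mu\lambda/202)\norm{v_{t-1}}^2-100\norm{\Delta_t}^2.
\]
Thus $\sum_t\norm{\Delta_t}^2\le\norm{v_0}^2/100$ and $\norm{v_m}^2\le e^{-1000/202}\norm{v_0}^2\le\norm{v_0}^2/100$. By (Y2), $\E\norm{v_0-G_\lambda(z_0)}^2\le\sigma^2/b$ and $\E\norm{v_0}^2\le\norm{G_\lambda(z_0)}^2+\sigma^2/b$. Substitute these bounds into \eqref{eq:track}.
\end{proof}

Alternating the two procedures reaches the level $1/(\mu m)$ with no logarithmic loss. One more application of Lemma~\ref{lem:shrink} then reaches any target level.

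\begin{lemma}\label{lem:path}
Let $0<\lambda_*\le1/\mu$ and $\ell=\log(2+1/(\mu m\lambda_*))$, where $m$ is an integer with $m\ge7\ell$. With at most $4100m$ samples, one can compute $z\in\R^d$ such that
\[
\E\norm{G_{\lambda_*}(z)}^2\le140\,\sigma^2\ell/m.
\]
In model (C), the same holds for the shifted family when $\lambda_*\ge1/L$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:shrink} and~\ref{lem:refresh} use only (Y1)--(Y3), so they apply to both families. Let $\lambda^{(s)}=\max\{2^{-s}/\mu,\lambda_*\}$. We construct points $z^{(s)}$ such that $\Gamma_s=\E\norm{G_{\lambda^{(s)}}(z^{(s)})}^2$ is at most $15\sigma^22^{-s}$.

Start from $z^{(0)}=z_{\zeta_0}$, the solution for a single sample. Fact~\ref{fact:perturb} gives $\E\norm{z_\zeta-z^\star}^2\le\sigma^2/\mu^2$. By (Y1) and (Y3), $\Gamma_0\le\mu^2\E\norm{z_{\zeta_0}-z_\zeta}^2\le4\sigma^2$.

For $s=1,\dots,\lceil\log_2m\rceil$, shrink from $\lambda^{(s-1)}$ to $\lambda^{(s)}$ with $5\cdot2^s$ samples, and then refresh with $b=2^s$. Call the result $z^{(s)}$. The ratio of the two levels is at most $2$, and $7\log2<5$. Applying the lemmas conditionally on their starting points, we get by induction
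\[
\Gamma_s\le0.06\,(6\Gamma_{s-1}+\sigma^22^{-s})+4\sigma^22^{-s}\le15\sigma^22^{-s}.
\]
The last of these levels is at most $\max\{1/(\mu m),\lambda_*\}$. Shrinking from it to $\lambda_*$ with $m$ samples leaves an error of at most $(90+7\ell)\sigma^2/m\le140\sigma^2\ell/m$. The total number of samples is at most $1+1006\cdot4m+m$.
\end{proof}

It remains to pass from the smoothed mean back to $F$.

\begin{theorem}\label{thm:main}
In each of the models (P), (S) and (C), there is an algorithm that takes $\mu$, $L$ and $n\ge C\log(2+\kappa^+)$ samples and returns $\hat z\in\cZ$ with
\[
\E\,\res(\hat z)^2\le\frac{C\sigma^2\log(2+\kappa^+)}{n}.
\]
Under Assumption~\ref{as:bounded}, the bound holds with $\sigma=K$ for every $n\ge1$.
\end{theorem}

\begin{proof}
The last sentence follows from the rest, because $\res\le K$ under Assumption~\ref{as:bounded}. Put $m=\lfloor n/4200\rfloor$. Let $\lambda_*$ equal $1/(Lm)$ in model (P), $1/(L\sqrt m)$ in model (S), and $1/L$ in model (C). In each case $\ell\le C\log(2+\kappa^+)$, so Lemma~\ref{lem:path} applies. Let $z$ be its output.

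In model (C) we use the shifted family. Its mean at level $1/L$ is $F$ itself, so we return $\hat z=z$.

In the other two models, condition on $z$ and write $G=G_{\lambda_*}(z)$ and $\Lambda=m\lambda_*$. For the analysis only, let $u$ solve the VI of $F(\cdot)+(\cdot-z)/\Lambda$, and let $w=(z-u)/\Lambda\in F(u)+N(u)$. We first show that $w$ is small. The vector $w_\zeta=w+\Xi(u,\zeta)-F(u)$ has mean $w$ and lies in $\Xi(u,\zeta)+N(u)$. Let $g_\zeta=Y_{\lambda_*}(z,\zeta)$. Monotonicity of $\Xi(\cdot,\zeta)+N$ and \eqref{eq:incl} give $\ip{w_\zeta-g_\zeta}{\lambda_*g_\zeta-\Lambda w}\ge0$. Taking expectations over $\zeta$,
\[
\ip{w-G}{w}\le\frac1m\E\ip{w_\zeta-g_\zeta}{g_\zeta}\le\frac{\E\norm{w_\zeta}^2}{4m}\le\frac{\norm w^2+\sigma^2}{4m}.
\]
Since $\ip Gw\le\norm G^2+\norm w^2/4$, we conclude that
\begin{equation}\label{eq:w}
\norm w^2\le2\norm G^2+\sigma^2/(2m).
\end{equation}
Now let $\widehat F$ be the empirical operator of $m$ unused samples.

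In model (P), where $\Lambda=1/L$, return $\hat z=\Pi(z-\Lambda\widehat F(\Pi z))$. Let $\xi=\norm{\widehat F(\Pi z)-F(u)}$. Because $\norm{\Pi z-u}\le\Lambda\norm w$, we have $\xi\le\norm{(\widehat F-F)(\Pi z)}+\norm w$. Because $u=\Pi(z-\Lambda F(u))$, we have $\norm{\hat z-u}\le\Lambda\xi$. The vector $(z-\hat z)/\Lambda-\widehat F(\Pi z)$ lies in $N(\hat z)$, so
\[
\res(\hat z)\le\frac{\norm{z-\hat z}}\Lambda+\norm{F(\hat z)-\widehat F(\Pi z)}\le\norm w+3\xi\le4\norm w+3\norm{(\widehat F-F)(\Pi z)}.
\]

In model (S), where $\Lambda=\sqrt m/L$, return the VI solution $\hat z$ of $\widehat F(\cdot)+(\cdot-z)/\Lambda$. Then $(z-\hat z)/\Lambda-\widehat F(\hat z)\in N(\hat z)$. Fact~\ref{fact:perturb} gives $\norm{\hat z-u}\le\Lambda\norm{(\widehat F-F)(u)}$, so
\[
\res(\hat z)\le\norm w+\norm{(\widehat F-F)(u)}+\norm{(\widehat F-F)(\hat z)}.
\]
By Lemma~\ref{lem:stab}, the last term has second moment at most $25\sigma^2/m$.

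At the fixed points $\Pi z$ and $u$, the error $\widehat F-F$ has second moment at most $\sigma^2/m$. So in both models, \eqref{eq:w} yields $\E[\res(\hat z)^2\mid z]\le C(\norm G^2+\sigma^2/m)$. Lemma~\ref{lem:path} bounds the expectation of the right side.
\end{proof}

\section{Fast Potential Gap Bounds for Many Players}

Theorem~\ref{thm:main} and Fact~\ref{fact:gaps} give a potential gap bound that involves neither $D$ nor $k$. When there are few players, we can stop shrinking earlier and obtain a bound that does not involve $L$. Together these prove \eqref{eq:new}. Unlike \cite{zhao}, we do not require $F(z^\star)=0$.

\begin{theorem}\label{thm:game}
Consider a $k$-player game in model (P) or (S) that satisfies Assumption~\ref{as:bounded}. There is an algorithm that uses $n$ samples and returns $\hat z\in\cZ$ with
\[
\E\,\Err(\hat z)\le\frac{CK^2}{\mu n}\log\big(2+\min\{k\log n,\ \kappa^+\}\big).
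\]
\end{theorem}

\begin{proof}
Only the bound with $k\log n$ remains to be shown. Since $\Err\le K^2/\mu$ everywhere, we may assume $n\ge C\log(2+k\log n)$. Apply Lemma~\ref{lem:path} with $m=\lfloor n/4200\rfloor$ and $\lambda_*=1/(\mu mk\log(2km))$. Its output $z$ and the vector $G=G_{\lambda_*}(z)$ satisfy
\begin{equation}\label{eq:Gk}
\E\norm G^2\le CK^2\log(2+k\log n)/n.
\end{equation}
Return $\hat z=\Pi z$. The point $z-\lambda_*G=\E_\zeta J_{\lambda_*}(z,\zeta)$ lies in $\cZ$, so $\norm{z-\hat z}\le\lambda_*\norm G$.

Let $u\in\cZ$ and $g_\zeta=Y_{\lambda_*}(z,\zeta)$. By \eqref{eq:incl} and monotonicity,
\[
\ip{\Xi(u,\zeta)-g_\zeta}{u-z}\ge-\lambda_*\ip{\Xi(u,\zeta)-g_\zeta}{g_\zeta}\ge-\lambda_*K^2/4.
\]
We average over $\zeta$ and then replace $z$ by $\hat z$, which costs at most $\lambda_*\norm G(K+\norm G)$. This gives
\begin{equation}\label{eq:enlarge}
\ip{F(u)-G}{u-\hat z}\ge-\xi\quad\text{for all }u\in\cZ,\qquad\text{where }\xi=\lambda_*(K^2+2\norm G^2).
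\end{equation}

Fix a player $i$. Let $h$ equal $w_i^*(\hat z)-\hat z_i$ in block $i$ and zero elsewhere, and let $G^i$ be the $i$th block of $G$. The player's gain from deviating is $\int_0^1\psi(t)\,dt$, where $\psi(t)=-\ip{F(\hat z+th)}{h}$. Strong monotonicity and \eqref{eq:enlarge} give
\[
\psi(t)\le\psi(t/2)-\frac{\mu t}2\norm h^2\le\norm{G^i}\norm h+\frac{2\xi}t-\frac{\mu t}2\norm h^2.
\]
We use this bound for $t\ge t_0=1/(2km)$, and the bound $\psi(t)\le K\norm h$ for $t<t_0$. The gain is then at most
\[
(\norm{G^i}+Kt_0)\norm h-\frac{3\mu}{16}\norm h^2+2\xi\log\frac1{t_0}
\le\frac3\mu\big(\norm{G^i}^2+K^2t_0^2\big)+2\xi\log(2km).
\]
Summing over the players gives $\Err(\hat z)\le C(\norm G^2+K^2/m)/\mu$. Now apply \eqref{eq:Gk}.
\end{proof}

Validation on held-out data gives the counterpart of Theorem~4.2 of \cite{zhao}. The proof is routine and appears in Appendix~\ref{app}.

\begin{corollary}\label{cor:hp}
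Consider a game in model (S) that satisfies Assumption~\ref{as:bounded}, and let $\delta\in(0,1)$. There is an algorithm whose output satisfies, with probability at least $1-\delta$,
\[
\Err(\hat z)\le\WG(\hat z)\le\frac{CK^2\log(2/\delta)}{\mu n}\,\log\Big(2+\kappa\sqrt{\frac{\log(2/\delta)}n}\Big).
\]
\end{corollary}

\section{Lower Bounds for Arbitrary Learners}

We now show that the logarithm is necessary, even for a learner that sees each sampled operator in full. In the hard instance, a sample reveals a $p$-fraction of the coordinates of a hidden vector. After $n$ samples, a fraction of about $e^{-pn}$ is still unknown. A loss with enough curvature detects the resulting error, and its mean gradient then has norm of order $\sqrt p$ regardless of how small that error is.

\begin{lemma}\label{lem:hard}
Let $n\ge2$ and $q,\mu,B>0$. There exist a finite family of distributions, convex losses $h(\cdot,\zeta)$ on some $\R^d$ with $\norm{\nabla h}\le B$, and a number $\rho\le B/2$ with the following properties. Here $\bar h=\E_\zeta h(\cdot,\zeta)$.
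\begin{enumerate}
\item The ratio $\rho/B$ depends only on $n$ and $q$, and $\rho^2\ge cB^2\min\{1,\log(2+q)/n\}$.
\item If $q<50$, each loss is linear. If $q\ge50$, each loss is $(\mu qn/2)$-smooth and $\bar h$ is $(\mu q/2)$-smooth.
\item The minimizer of $\frac\mu2\norm y^2+\bar h(y)$ has norm at most $\rho/\mu$.
\item For every randomized learner that maps $n$ samples to $y\in\R^d$, some distribution in the family gives $\norm{\mu y+\nabla\bar h(y)}\ge\rho$ with probability at least $1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $q<50$ we use the usual two-point argument. Let $d=1$ and $h(y,\zeta)=-B\zeta y$, where $\zeta\in\{\pm1\}$ has mean $\pm\alpha$ with $\alpha=1/(2\sqrt n)$. Put $\rho=B\alpha$. Items 1--3 are immediate. The two laws of the dataset have Kullback--Leibler divergence $n\alpha\log\frac{1+\alpha}{1-\alpha}\le3/4$. By Pinsker's inequality, under one of them $y$ has the wrong sign with probability at least $(1-\sqrt{3/8})/2>1/10$. This proves item 4.

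Now let $q\ge50$, and set
\[
T=\min\Big\{\frac n2,\log\frac q{16}\Big\}\ge1,\qquad p=\frac Tn,\qquad \rho=\frac{B\sqrt p}4,\qquad \tau=\frac{2Bp}{\mu q},\qquad d=\Big\lceil\frac{80}{p(1-p)^n}\Big\rceil.
\]
Item 1 holds by this choice. The family is indexed by $\theta\in\{\pm\rho/(\mu\sqrt d)\}^d$. A sample is $\zeta=(S,\theta_S)$, where $S$ contains each coordinate independently with probability $p$, and $x_S$ denotes $x$ with the coordinates outside $S$ set to zero. Let $H$ be the Huber function with $H(0)=0$ and $\nabla H(x)=Bx/\max\{\tau,\norm x\}$. It is convex, nonnegative and $(B/\tau)$-smooth. Define
\[
h(y,\zeta)=H(y_S-\theta_S).
\]
Each loss is smooth with constant $B/\tau=\mu q/(2p)\le\mu qn/2$. Since $\E\norm{x_S}^2=p\norm x^2$, averaging the quadratic upper bound for $H$ shows that $\bar h$ is smooth with constant $pB/\tau=\mu q/2$. This proves item 2. Item 3 holds because $\theta$ minimizes $\bar h$ and has norm $\rho/\mu$.

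For item 4, we first bound the mean gradient at an arbitrary point $y$. Let $x=y-\theta$, and let $S,S'$ be independent copies of the random set. Conditionally on $U=S\cup S'$, each element of $U$ belongs to $S\cap S'$ with probability $p/(2-p)\ge p/2$. Therefore
\begin{equation}\label{eq:force}
\begin{aligned}
\norm{\nabla\bar h(y)}^2
&=B^2\,\E\frac{\norm{x_{S\cap S'}}^2}{\max\{\tau,\norm{x_S}\}\max\{\tau,\norm{x_{S'}}\}}
\ge B^2\,\E\frac{\norm{x_{S\cap S'}}^2}{\max\{\tau,\norm{x_U}\}^2}\\
&\ge\frac{B^2p}2\,\E\frac{\norm{x_U}^2}{\max\{\tau,\norm{x_U}\}^2}
\ge\frac{B^2p}2\,\Pr_S\big(\norm{x_S}\ge\tau\big).
\end{aligned}
\end{equation}

Next, draw $\theta$ uniformly, let $y$ be the learner's output, and draw a fresh set $S$. Let $W$ count the coordinates $j\in S$ that occur in none of the $n$ samples and at which $y_j$ and $\theta_j$ have different signs, with zero counted as positive. Given the data and the learner's randomness, the unseen signs of $\theta$ are independent and uniform. Hence $W$ is binomial with parameters $d$ and $p(1-p)^n/2$. Its mean is at least $40$, so Chebyshev's inequality gives $W\ge dp(1-p)^n/4$ with probability at least $0.9$. Since $p\le1/2$, we have $(1-p)^{n/2}\ge e^{-T}\ge16/q$. On that event, therefore,
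\[
\norm{x_S}\ge\frac\rho\mu\sqrt{\frac Wd}\ge\frac{Bp}{8\mu}(1-p)^{n/2}\ge\tau.
\]
By Markov's inequality, $\Pr_S(\norm{x_S}\ge\tau)\ge1/2$ holds with probability at least $0.8$ over $(\theta,y)$. In that case \eqref{eq:force} gives $\norm{\nabla\bar h(y)}\ge2\rho$. Finally, $\ip{x}{\nabla\bar h(y)}\ge0$, so
\[
\norm{\mu y+\nabla\bar h(y)}\ge\norm{\mu x+\nabla\bar h(y)}-\mu\norm\theta\ge\norm{\nabla\bar h(y)}-\rho\ge\rho.
\]
Some fixed $\theta$ attains at least the average probability, which proves item 4.
\end{proof}

To turn this instance into a game, we let $k$ players control $y$ jointly. Each player then faces little curvature and can gain substantially from a nonzero gradient.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $L\ge\mu>0$ and $\sigma,K>0$, and fix any randomized learner.
\begin{enumerate}
\item In each of the models (P), (S) and (C), there is an unconstrained convex minimization problem on which, with probability at least $1/10$,
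\[
\res(\hat z)^2\ge c\,\sigma^2\min\{1,\log(2+\kappa^-)/n\}.
\]
\item In models (P) and (S), for every $k\ge1$, there is a $k$-player game satisfying Assumption~\ref{as:bounded}, with $D=K/\mu$ and $F(z^\star)=0$, on which, with probability at least $1/10$,
\[
\Err(\hat z)\ge\frac{cK^2}\mu\,\omega\quad\text{and}\quad\Gap(\hat z)\ge cDK\sqrt\omega,
\qquad\omega=\min\Big\{1,\frac{\log(2+\min\{k,\kappa^-\})}n\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:hard} with $B=\sigma$ and $q=\kappa^-$, and let $\Xi(y,\zeta)=\mu y+\nabla h(y,\zeta)$. Its variance is at most $\sigma^2$. The smoothness constant that the model restricts equals $\mu$ if $q<50$, and is at most $\mu+L/2\le L$ otherwise. Items 1 and 4 give the claim.

For the second claim, take $B=K/2$ and $q=\min\{k,\kappa^-\}$. Let each $\cZ_i$ be the centered ball of radius $R=B/(\mu\sqrt k)$ in $\R^d$, and let $y=k^{-1/2}\sum_iz_i$. Give every player the sample cost $\frac\mu2\norm z^2+h(y,\zeta)$. The map $z\mapsto y$ has operator norm one, so the smoothness constants are as before and $\norm\Xi\le2B=K$. We have $F_i(z)=\mu z_i+k^{-1/2}\nabla\bar h(y)$, and hence
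\[
k^{-1/2}\sum_iF_i(z)=\mu y+\nabla\bar h(y).
\]
The population cost is $2\mu$-smooth in each $z_i$, because $q\le k$. The deviation
\[
z_i-\frac{F_i(z)}{2\mu}=\frac{z_i}2-\frac{\nabla\bar h(y)}{2\mu\sqrt k}
\]
lies in $\cZ_i$ and saves at least $\norm{F_i(z)}^2/(4\mu)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:embed}
\Err(z)\ge\frac1{4\mu}\sum_i\norm{F_i(z)}^2\ge\frac{\norm{\mu y+\nabla\bar h(y)}^2}{4\mu}.
\end{equation}
Let $y^\star$ be the minimizer in item 3. The point with blocks $z_i^\star=y^\star/\sqrt k$ satisfies $F(z^\star)=0$ and $\norm{z_i^\star}\le R/2$. Since $\ip{F(z)}{z-z^\star}\ge0$,
\[
\Gap(z)\ge\sup_{u\in\cZ}\ip{F(z)}{z^\star-u}\ge\frac R2\sum_i\norm{F_i(z)}\ge\frac D4\norm{\mu y+\nabla\bar h(y)}.
\]
Apply item 4 to the vector $y$ computed from the learner's output.
\end{proof}

Regularization transfers both bounds to problems that are only monotone. The first statement below settles the sample complexity studied in \cite{foster} for convex samples.

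\begin{corollary}\label{cor:foster}
Let $\cZ=\R^d$, let Assumption~\ref{as:mono} hold with $\mu=0$, and suppose that $F$ has a zero of norm at most $D$. For $\eps\le c\min\{\sigma,LD\}$, the number of samples necessary and sufficient to guarantee $\E\norm{F(\hat z)}\le\eps$ in every dimension is
\[
\Theta\Big(\frac{\sigma^2}{\eps^2}\log\frac{LD}\eps\Big)\ \text{ in model (P)},\qquad
\Theta\Big(\frac{\sigma^2}{\eps^2}\log\Big(2+\frac{LD\eps}{\sigma^2}\Big)\Big)\ \text{ in model (C)}.
\]
Both lower bounds hold for gradients of convex functions.
\end{corollary}

\begin{proof}
For the upper bounds, add $\mu z$ to each sample, with $\mu=\eps/(2D)$. The model is preserved with $L+\mu$ in place of $L$. By monotonicity, the zero $z_\mu$ of $F_\mu(z)=F(z)+\mu z$ satisfies $\ip{z_\mu}{z_\mu-z^\star}\le0$, so $\norm{z_\mu}\le D$. Therefore
\[
\norm{F(\hat z)}\le\norm{F_\mu(\hat z)}+\mu\norm{\hat z-z_\mu}+\mu D\le2\norm{F_\mu(\hat z)}+\eps/2.
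\]
At the stated sample sizes, Theorem~\ref{thm:main} with $\kappa=1+2LD/\eps$ gives $\E\norm{F_\mu(\hat z)}\le\eps/4$.

For the lower bounds, use the instance from the first part of Theorem~\ref{thm:lower} with $\mu=20\eps/D$, but choose $B$ so that $\rho=20\eps$. Its zero has norm at most $D$, and the expected residual is at least $2\eps$. The instance is admissible if $B\le\sigma$. By item 1 of Lemma~\ref{lem:hard} and $\eps\le c\sigma$, this holds whenever $n\le c'\sigma^2\eps^{-2}\log(2+\kappa^-)$, for a universal constant $c'\le1/20$. In model (P), $\kappa^-=LD/(20\eps)$ and we are done. In model (C), put $x=LD\eps/\sigma^2$ and suppose $n\le(c'/2)\sigma^2\eps^{-2}\log(2+x)$. Then $2+\kappa^-\ge2+x/\log(2+x)\ge\sqrt{2+x}$, so the instance is again admissible.
\end{proof}

We close the section with two comparisons to \cite{zhao}. First, a change of algorithm is necessary. Gradient descent on $\widehat F$ converges to the empirical solution, and that solution does depend polynomially on $\kappa$.

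\begin{fact}\label{fact:erm}
Let $\kappa\ge3$ and $n\ge2$. Over all games in model (S) that satisfy Assumption~\ref{as:bounded}, the worst-case expected potential gap of the empirical solution is $\Theta\big(\frac{K^2}\mu\min\{1,\frac1n+\frac{\kappa^2}{n^2}\}\big)$.
\end{fact}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:stab} with $r=0$ and Fact~\ref{fact:gaps}. The term $1/n$ of the lower bound follows from Theorem~\ref{thm:lower}. For the other term, rescale to $\mu=1$ and $K=6$, and put $M=(\kappa-1)/2\ge1$. On points $(x,t)\in\R^d\times\R$ with $d=2n^2$, use the loss $-x_j+\varphi(x_j-t)$. Here $j$ is uniform, and $\varphi'(s)$ is $Ms$ clipped to $[-1,1]$. This loss is convex and $2M$-smooth, and its gradient has norm at most $3$.

With probability at least $3/4$, the sampled indices are distinct. Add $\frac12\norm{(x,t)}^2$ to the empirical loss. The first-order conditions show that the minimizer has
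\[
t=\frac M{n(1+M)+M}\ge\frac1{3n},
\]
with $x_j=(1-t)/n$ at the sampled indices and $x_j=0$ elsewhere. At this point, the derivative of the regularized population loss in $t$ is $(1-n/d)(t+\min\{1,Mt\})\ge c\min\{1,\kappa/n\}$. Form the game in the proof of Theorem~\ref{thm:lower} with $B=3$ and $k\ge2M$ players. Its empirical solution maps to this minimizer, and \eqref{eq:embed} applies.
\end{proof}

Second, our gap function lower bound conflicts with the $\widetilde O(1/n)$ rate in Theorem~3.1 of \cite{zhao}. That theorem is not correct as stated. Take $\cZ=[-1,1]$ and $\Xi(z,\zeta)=z-\zeta$, with $\zeta$ a uniform sign. The sample mean $\hat z$ is $(2/n)$-uniformly stable and has empirical gap zero, so the theorem would give $\E\,\Gap(\hat z)=O(\log n/n)$. In fact $\Gap(\hat z)=|\hat z|(1+|\hat z|)$, whose mean has order $n^{-1/2}$. The proof there uses a symmetrization identity inside a maximum over comparators, although the identity holds only in expectation for a fixed comparator.

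\section{Discussion}

Ill-conditioning costs a single logarithmic factor in the sample complexity of a strongly monotone VI. For the residual, our upper and lower bounds agree up to universal constants in models (P) and (C). For games in model (P) with $k\ge\min\{\kappa,\log n\}$ players, they identify the minimax potential gap as
\[
\Theta\Big(\frac{K^2}\mu\min\Big\{1,\frac{\log(2+\min\{k,\kappa\})}n\Big\}\Big).
\]

Several questions remain. In model (S), the bounds can differ by a factor of $\log n$ when $\sqrt n\ll\kappa\le n^{1+o(1)}$. For a bounded number of players, Theorem~\ref{thm:game} carries a factor $\log\log n$, which is known to be unnecessary for two-player zero-sum games \cite{yan}. We do not know whether the two logarithms in Corollary~\ref{cor:hp} can be added instead of multiplied. Finally, our algorithm evaluates up to two resolvents per sample, so it does not determine the complexity of methods that can only query the operator pointwise.

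\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Facts~\ref{fact:perturb} and~\ref{fact:gaps}}

\begin{proof}[Proof of Fact~\ref{fact:perturb}]
The two VIs give $\ip{P(z_P)}{z_Q-z_P}\ge0\ge\ip{Q(z_Q)}{z_Q-z_P}$. Hence
\[
\alpha\norm{z_Q-z_P}^2\le\ip{P(z_Q)-P(z_P)}{z_Q-z_P}\le\ip{P(z_Q)-Q(z_Q)}{z_Q-z_P},
\]
and Cauchy--Schwarz gives the claim.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:gaps}]
For $u\in\cZ$ and $\nu\in N(z)$, we have $\ip{F(z)}{z-u}\le\ip{F(z)+\nu}{z-u}$. So $\ip{F(z)}{z-u}\le\res(z)\norm{z-u}$, which proves the first claim. In a game, $f_i$ is convex in $z_i$, so $\Err\le\WG$. Let $w=w^*(z)$. Strong monotonicity and the optimality of $w_i$ give
\[
\ip{F_i(z)}{z_i-w_i}\ge\ip{F_i(w_i,z_{-i})}{z_i-w_i}+\mu\norm{z_i-w_i}^2\ge\mu\norm{z_i-w_i}^2.
\]
Thus $\mu\norm{z-w}^2\le\WG(z)\le\res(z)\norm{z-w}$, and $\WG(z)\le\res(z)^2/\mu$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}

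\begin{proof}
Let $\gamma=\sigma/((\mu+r)m)$. The noise $e(z,\zeta)=\Xi(z,\zeta)-F(z)$ is $2L$-Lipschitz in $z$. Let $\tilde z_i$ be the solution obtained when the $i$th sampled operator is replaced by $F$. It does not depend on $\zeta_i$, so Fact~\ref{fact:perturb} gives $\E\norm{\hat z-\tilde z_i}^2\le\gamma^2$.

Let $a_i\in\cZ$ be the expectation of $\hat z$ over $\zeta_i$ alone, and let $a_{ij}$ be its expectation over $\zeta_i$ and $\zeta_j$. Conditional expectation is an orthogonal projection in $L^2$. Therefore $\E\norm{\hat z-a_i}^2\le\gamma^2$ and $\E\norm{a_i-a_{ij}}^2\le\E\norm{\hat z-a_j}^2\le\gamma^2$.

Put $e_i=e(a_i,\zeta_i)$ and $e_{ij}=e(a_{ij},\zeta_i)$. Both have mean zero over $\zeta_i$, and $e_{ij}$ does not depend on $\zeta_j$. For $i\ne j$, it follows that
\[
\E\ip{e_i}{e_j}=\E\ip{e_i-e_{ij}}{e_j-e_{ji}}\le4L^2\gamma^2.
\]
Also $\E\norm{e_i}^2\le\sigma^2$. So $\frac1m\sum_ie_i$ has $L^2$ norm at most $\sigma/\sqrt m+2L\gamma$. Its $L^2$ distance from $\widehat F(\hat z)-F(\hat z)=\frac1m\sum_ie(\hat z,\zeta_i)$ is at most $2L\gamma$.
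\end{proof}

\subsection{Proof of Lemma~\ref{lem:yosida}}

\begin{proof}
Let $u=z-\lambda g$ and $u'=z'-\lambda'g'$. The normal cone is monotone, so \eqref{eq:incl} gives $\ip{g'-g}{u'-u}\ge\mu\norm{u'-u}^2$. This proves (Y1). When $\lambda=\lambda'\le1/\mu$, it also gives
\[
\ip{g'-g}{z'-z}\ge\mu\norm{u'-u}^2+\mu\lambda^2\norm{g'-g}^2\ge\frac\mu2\norm{z'-z}^2.
\]
Together with $J_\lambda(z_\zeta,\zeta)=z_\zeta$, this proves (Y3).

For (Y2), let $\bar u$ solve the VI of $F(\cdot)+(\cdot-z)/\lambda$. By Fact~\ref{fact:perturb},
\[
\norm{Y_\lambda(z,\zeta)-(z-\bar u)/\lambda}\le\norm{\Xi(\bar u,\zeta)-F(\bar u)}.
\]
The variance is at most the mean squared distance to any fixed vector, so it is at most $\sigma^2$.

The shifted family inherits (Y2) and (Y3); at $\lambda=1/L$ they follow from Assumption~\ref{as:mono}. For (Y1), let $g=\widetilde Y_\lambda(z,\zeta)$ and $u=z-(\lambda-1/L)g$, and define $g',u'$ likewise. Since $\cZ=\R^d$, we have $g=\Xi(u,\zeta)$, and also $z-\lambda g=u-g/L$. The inner product in (Y1) thus equals $\ip{g'-g}{u'-u}-\norm{g'-g}^2/L$, which is nonnegative by cocoercivity.
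\end{proof}

\subsection{Proof of Corollary~\ref{cor:hp}}

\begin{proof}
Let $s=\lceil\log_2(2/\delta)\rceil$. If $n<4s$, the claim follows from $\WG\le K^2/\mu$. Otherwise, run the algorithm of Theorem~\ref{thm:main} on $s$ disjoint blocks of $\lfloor n/(2s)\rfloor$ samples. By Markov's inequality and independence, with probability at least $1-\delta/2$ some output has
\[
\res^2\le\frac{CK^2s}n\log\big(2+\kappa\sqrt{s/n}\big).
\]
Form $\widehat F$ from the remaining $m\ge n/2$ samples, and return the output with the smallest residual for $\widehat F$. At any point $z$, the residuals for $F$ and $\widehat F$ differ by at most $\norm{\widehat F(z)-F(z)}$. By \cite{pinelis}, an average of $m$ independent centered vectors of norm at most $2K$ has norm above $t$ with probability at most $2\exp(-mt^2/(8K^2))$. So, with probability at least $1-\delta/2$, all $s$ differences are at most $K\sqrt{8\log(4s/\delta)/m}\le CK\sqrt{s/n}$. On both events, the selected point satisfies the displayed bound with a larger constant. Fact~\ref{fact:gaps} completes the proof.
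\end{proof}

\end{document}
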